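# Minimax-Optimal Convergence of Actor-Critic with Evolving Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward shaping, adaptive regularization and curricula change the reward while a policy is being trained. We determine the optimal convergence rate in this setting, for actor-critic with a linear critic under Markovian sampling. Let $F_T$ be the mean squared increment of the reward parameter. For Lipschitz rewards, we give a single-loop algorithm whose actor and critic errors are both $O(T^{-2/3}+F_T^{1/3})$. The algorithm does not know $F_T$, the reward may adapt to the trajectory, and the bound has no logarithmic factor and no approximation-error floor. We prove matching lower bounds for both terms. The $\Omega(T^{-2/3})$ bound holds over a convex parameter set, for learners that see entire trajectories. For static rewards, our rate improves the $O(T^{-1/2})$ rate of Hu, Chen and Huang (2025). We also show that their claim that this rate persists when $F_T=O(1/T)$ is false. The optimal rate in that regime is $T^{-1/3}$.

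## 1 Introduction

Convergence theory in reinforcement learning (RL) usually fixes the reward before training starts. In practice it is often revised along the way:

- **Reward Shaping:** a bonus is fitted to the agent's own experience.
- **Entropy or KL Regularization:** the weight of a policy-dependent penalty is tuned online.
- **Curriculum Learning:** the objective moves from easy tasks to hard ones.

Hu, Chen and Huang (2025) model all three by a reward parameter $\varphi_t$ that changes at every step. For single-timescale actor-critic, their Theorem 4.6 states that the actor error $G_T$ and the critic error $W_T$ satisfy

$$G_T,\ W_T=O\Big(T^{-1/2}+F_T\sqrt T+\sqrt{F_T/T}+\epsilon\Big).\tag{1}$$

Here $F_T$ is the mean squared increment of $\varphi_t$, and $\epsilon$ is the approximation error of the critic. They give no lower bound, which leaves the following question:

> *For a given speed of reward change, what is the smallest error that an RL algorithm can guarantee?*

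Our contributions are as follows.

- **A Faster, Adaptive Algorithm:** We obtain $G_T+W_T=O(T^{-2/3}+F_T^{1/3})$ without knowing $F_T$ (Theorem 4.4 and Corollary 4.5). The errors vanish whenever $F_T\to0$, whereas (1) needs $F_T=o(T^{-1/2})$ and $\epsilon=0$.
- **Matching Lower Bounds:** Neither term can be improved (Theorems 4.6 and 4.7). To our knowledge, Theorem 4.7 is the first lower bound of order $T^{-2/3}$ for policy stationarity in which states and actions are observed.
- **A Correction:** The dependence on $F_T$ in (1) fails, both for the algorithm it describes (Proposition 4.8) and for every other algorithm with the same feedback.

## 2 Related Work

**Finite-time analysis of Policy Gradient Methods.** For a static reward and no critic, variance reduction finds an $\varepsilon$-stationary policy with about $\varepsilon^{-3}$ samples (Xu et al., 2020; Huang et al., 2020; Barakat et al., 2023; Paczolay et al., 2026). This corresponds to $T^{-2/3}$ for the squared gradient, so that exponent is already known for the actor alone. Matching lower bounds are known for gradient oracles (Arjevani et al., 2023) and for a black-box policy model (Paczolay et al., 2026). The latter authors point out that their bound does not cover observed MDP trajectories.

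**Finite-time analysis of Actor-Critic Methods.** Single-timescale methods with linear critics attain $T^{-1/2}$, up to logarithms (Chen et al., 2021; Olshevsky and Gharesifard, 2023; Chen and Zhao, 2023). The closest algorithm to ours is that of Dong et al. (2026), who use importance-corrected momentum with a static reward on a trajectory without resets. After $K$ updates they bound the gradient norm by $O(K^{-1/3})$ plus an error floor, and their critic bound does not vanish at fixed frame length. Kumar et al. (2026) and Hamza and Chen (2026) study a different criterion, the optimality gap in finite MDPs.

**Non-stationary Stochastic Optimization.** Variation budgets, and the block construction behind Theorem 4.6, follow Besbes et al. (2015). The exponent $1/3$ is known for tracking under strong convexity or monotonicity, with step sizes tuned to the drift (Cutler et al., 2023; Sarkar et al., 2026). We attain it for a nonconcave objective, with policy-dependent data and unknown drift.

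## 3 Preliminaries

### 3.1 Markov Decision Process

Consider an MDP with transition kernel $\mathcal P$, discount $\gamma\in(0,1)$ and initial distribution $\rho$. The policy $\pi_\theta$ has a positive density and score $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Its parameter lies in a closed convex set $\Theta\subseteq\mathbb R^p$. The setting of Hu et al. is $\Theta=\mathbb R^p$. All norms are Euclidean or spectral.

A reward parameter $\varphi$ determines the regularized reward and its mean,

$$\tilde r_{\varphi,\theta}(s,a)=r_\varphi(s,a)-\alpha_\varphi\log\pi_\theta(a|s),\qquad \bar r_\varphi(\theta,s)=\mathbb E_{a\sim\pi_\theta(\cdot|s)}\tilde r_{\varphi,\theta}(s,a).$$

Since the score has mean zero, $\nabla_\theta\bar r_\varphi=\mathbb E_a[\tilde r_{\varphi,\theta}\psi_\theta]$.

Let $V_\varphi^\theta$ and $Q_\varphi^\theta$ be the discounted value functions of $\tilde r_{\varphi,\theta}$. The objective is $J_\varphi(\theta)=\mathbb E_{s\sim\rho}V^\theta_\varphi(s)$. Let $\nu_\theta$ be the normalized discounted visitation distribution, and write $\mathbb E_\theta$ for expectation over $s\sim\nu_\theta$, $a\sim\pi_\theta(\cdot|s)$ and $s'\sim\mathcal P(\cdot|s,a)$. The policy gradient theorem (Sutton et al., 1999) gives

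$$\nabla J_\varphi(\theta)=(1-\gamma)^{-1}\mathbb E_\theta\big[Q^\theta_\varphi(s,a)\psi_\theta(s,a)\big].\tag{2}$$

We measure stationarity by $\mathcal G_\varphi(\theta)=\mathrm{Proj}_\Theta(\theta+\nabla J_\varphi(\theta))-\theta$. This equals $\nabla J_\varphi(\theta)$ when $\Theta=\mathbb R^p$.

### 3.2 Actor-Critic Method

The critic is $\phi(s)^\top\omega$, with $\omega\in\mathbb R^d$ and $\|\phi(s)\|\le1$. Its target is the temporal-difference (TD) fixed point $\omega^*(\varphi,\theta)=A_\theta^{-1}b_{\varphi,\theta}$, where

$$A_\theta=\mathbb E_\theta[\phi(s)(\phi(s)-\gamma\phi(s'))^\top],\qquad b_{\varphi,\theta}=\mathbb E_\theta[\tilde r_{\varphi,\theta}(s,a)\phi(s)].$$

The approximation error is defined by $\epsilon^2=\sup_{\varphi,\theta}\mathbb E_\theta[(\phi(s)^\top\omega^*(\varphi,\theta)-V^\theta_\varphi(s))^2]$.

**Markovian Sampling.** We use the sampling kernel $\gamma\mathcal P+(1-\gamma)\rho$ of Hu et al. Step $t$ draws $a_t\sim\pi_{\theta_t}(\cdot|s_t)$ and $s_t'\sim\mathcal P(\cdot|s_t,a_t)$. A fresh coin then sets $s_{t+1}=s'_t$ with probability $\gamma$, and otherwise resets to $s_{t+1}\sim\rho$. The steps between two resets form a *cycle*. Its length $n$ satisfies $\Pr(n>j)=\gamma^j$.

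### 3.3 Actor-Critic with Evolving Reward

After step $t$, an oracle chooses $\varphi_{t+1}$ as an arbitrary randomized function of the history. The learner observes the reward only through $r_{\varphi_t}(s_t,a_t)$ and $\alpha_{\varphi_t}$.

Our algorithm holds $(\theta_t,\omega_t)$ at a value $x^k=(\theta^k,\omega^k)$ during cycle $k$. This value lies in $X=\Theta\times\{\|\omega\|\le C/\lambda\}$, where $C$ and $\lambda$ are the constants of Section 4.1.

Fix $\kappa\in\{0,1\}$, and number the steps of cycle $k$ by $j=0,\dots,n_k-1$. For $x=(\theta,\omega)$, define

$$\delta_j(x)=\tilde r_{\varphi_j,\theta}(s_j,a_j)+(\gamma\phi(s_j')-\phi(s_j))^\top\omega,\qquad \ell_j(\theta)=\prod_{l\le j}\frac{\pi_\theta(a_l|s_l)}{\pi_{\theta^k}(a_l|s_l)},$$

$$z_j(\theta)=\Big(\psi_\theta(s_j,a_j)+\kappa\sum_{l<j}\psi_\theta(s_l,a_l),\ \ \tfrac{(1-\gamma)\lambda}{4}\phi(s_j)\Big),\qquad \hat h_k(x)=\sum_{j<n_k}\ell_j(\theta)\,\delta_j(x)\,z_j(\theta).$$

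The choice $\kappa=0$ gives the usual one-step TD actor. The choice $\kappa=1$ adds an eligibility trace, so that the critic acts as a baseline.

Superscripts $\theta$ and $\omega$ denote the two blocks of a vector. We write $\mathrm{Proj}_B$ for projection onto the centered ball of radius $B$, and put $q(u)=u+\sqrt{1+u^2}$.

> **Algorithm 1: Adaptive Momentum Actor-Critic (one run of $N$ steps)**
>
> Given $x^0\in X$ and constants $B,\varrho,c$, set $I=\lceil\log_2N\rceil$, $\zeta=1/(32B^2)$ and $M_{-1}=0$. For $i=0,\dots,I$, set $m_0^i=0$ and $w_0^i=1/(I+1)$. Draw a fresh state from $\rho$.
>
> For $k=0,1,\dots$, until $N$ steps have been taken:
>
> 1. Set $m_k=\sum_iw_k^im_k^i$ and $v_k=\mathrm{Proj}_X(x^k+m_k)-x^k$.
> 2. Set $M_k=M_{k-1}+\|v_k\|^2/N$, $\ \eta_k=c\sqrt{M_k}$ and $x^{k+1}=x^k+\eta_k(\varrho v_k^\theta,\,v_k^\omega)$.
> 3. Run one cycle with $\pi_{\theta^k}$, accumulating $g_k=\hat h_k(x^k)$ and $g_k^+=\hat h_k(x^{k+1})$.
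> 4. Set $\beta_k^i=\max\{2^{-i},\,cM_k,\,2/(k+2)\}$ and $m^i_{k+1}=\mathrm{Proj}_B\big(g_k^++(1-\beta^i_k)(m_k^i-g_k)\big)$.
> 5. Set $w^i_{k+1}\propto w_k^i\,q\big(\zeta\|m_k-g_k\|^2-\zeta\|m_k^i-g_k\|^2\big)$, normalized to sum to one.

For an even horizon $T$, we make two consecutive runs with $N=T/2$. Runs of doubling length give the same guarantee at every power of two without knowledge of $T$. Each step uses one transition, and no transitions are stored.

Several ingredients are borrowed:

- Line 4 is the recursive momentum of Cutkosky and Orabona (2019), importance weighted as in Huang et al. (2020). Short steps control the weights, as in Barakat et al. (2023).
- Updates at regeneration times and score traces go back to Marbach and Tsitsiklis (2001) and Baxter and Bartlett (2001).
- Line 5 aggregates estimators under squared loss (Audibert, 2009; Baby et al., 2021), with a soft truncation in the style of Catoni (2012).

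Data-dependent momentum also appears in Levy et al. (2021). Unlike their step size, ours increases with the accumulated directions, which lets it match an unknown drift.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1 (Sufficient Exploration).** There is $\lambda>0$ such that $y^\top A_\theta y\ge\lambda\|y\|^2$ for all $y$ and all $\theta\in\Theta$.

**Assumption 4.2 (Lipschitz Continuity of Policy).** For all $s,a,\theta$, we have $\|\psi_\theta(s,a)\|\le L$ and $\|\nabla_\theta^2\log\pi_\theta(a|s)\|\le S$.

**Assumption 4.3 (Bounded Regularized Reward).** For all $s,\theta,\varphi$, we have $\mathbb E_{a\sim\pi_\theta(\cdot|s)}[\tilde r_{\varphi,\theta}(s,a)^2]\le C^2$ and $0\le\alpha_\varphi\le\bar\alpha$.

The last two assumptions are understood on an open convex neighborhood of $\Theta$. All three are used by Hu et al. We write the first with the sign that their proof requires, and they invoke the bound on $\alpha$ when justifying their reward assumption. Note that $\|\omega^*\|\le C/\lambda$.

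The main theorem needs no continuity in $\varphi$. It measures reward changes by the pseudometric

$$\mathrm{dist}(\varphi,\varphi')=\sup_{\theta\in\Theta,\,s}\Big(|\bar r_\varphi(\theta,s)-\bar r_{\varphi'}(\theta,s)|+\|\nabla_\theta\bar r_\varphi(\theta,s)-\nabla_\theta\bar r_{\varphi'}(\theta,s)\|\Big),$$

which is at most $2C(1+L)$.

### 4.2 Main Results

Following Hu et al., we average over the second half of training. Write $\operatorname{avg}$ for $\frac2T\sum_{t=T/2}^{T-1}\mathbb E$.

- **Actor Error:** $G_T=\operatorname{avg}\|\mathcal G_{\varphi_t}(\theta_t)\|^2$.
- **Critic Error:** $W_T=\operatorname{avg}\|\omega_t-\omega^*(\varphi_t,\theta_t)\|^2$.
- **Reward Variation:** $F_T=\operatorname{avg}\|\varphi_{t+1}-\varphi_t\|^2$ and $\Lambda_T=\operatorname{avg}\,\mathrm{dist}(\varphi_t,\varphi_{t+1})^2$.

**Theorem 4.4.** *Under Assumptions 4.1–4.3, there are $B,\varrho,c>0$ such that, for every even $T$ and every reward oracle, Algorithm 1 satisfies*

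$$G_T+W_T=O\Big(T^{-2/3}+\Lambda_T^{1/3}+(1-\kappa)\epsilon^2\Big).$$

*The constants $B,\varrho,c$ and the implied constant depend only on $\gamma,\lambda,L,S,C,\bar\alpha$.*

**Corollary 4.5.** *Take $\kappa=1$ in Theorem 4.4.*

*(a) If $\mathbb E_{a\sim\pi_\theta(\cdot|s)}|\tilde r_{\varphi,\theta}-\tilde r_{\varphi',\theta}|\le D\|\varphi-\varphi'\|$ for all $s,\theta,\varphi,\varphi'$, then*

$$G_T+W_T=O\big(T^{-2/3}+F_T^{1/3}\big).\tag{3}$$

*(b) If $\Theta=\mathbb R^p$ and we assume only $|\bar r_\varphi-\bar r_{\varphi'}|\le D\|\varphi-\varphi'\|$, then $G_T+W_T=O(T^{-2/3}+F_T^{1/6})$.*

Condition (b) is the Lipschitz condition of Hu et al. Condition (a) moves the absolute value inside the expectation. It holds whenever $r_\varphi(s,a)$ is uniformly Lipschitz in $\varphi$ and $\alpha$ is fixed. It also allows a Lipschitz $\alpha_\varphi$ if $\mathbb E_a|\log\pi_\theta|$ is bounded, as it is for finite action spaces.

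The next two theorems show that (3) is optimal. Their instances satisfy Assumptions 4.1–4.3 and condition (a), with $\lambda=1-\gamma$, $\bar\alpha=0$ and absolute constants $L,S,C,D$. The constant $c_\gamma>0$ depends only on $\gamma$.

**Theorem 4.6.** *Let $T\ge4096$ be even and let $T^{-2}\le F\le1$. Consider any learner with the state process and feedback of Section 3, choosing its actions by any rule. There is an instance with $\Theta=\mathbb R$, $\epsilon=0$ and $F_T\le F$ on which $G_T\ge c_\gamma F^{1/3}$. The same statement holds for $W_T$.*

**Theorem 4.7.** *For every even $T$, there are a compact convex $\Theta$, a policy class, and a family of finite MDPs with one common static reward, with the following property. Suppose a learner knows all of these and observes at most $2T$ transitions, from state-action pairs of its choice. Then $G_T\ge c_\gamma T^{-2/3}$ on some member of the family.*

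**Interpretation of the results:**

- **Static-Reward Case ($F_T=0$):** Both errors are $O(T^{-2/3})$, compared with $O(T^{-1/2}+\epsilon)$ in (1). With the one-step TD actor, the floor is $\epsilon^2$ instead of $\epsilon$.
- **Evolving-Reward Case ($F_T\le F\le1$):** Under condition (a), the minimax value of $G_T+W_T$ has order $T^{-2/3}+F^{1/3}$. For $F\ge T^{-2}$, this already holds among unconstrained problems. Bounded reward updates with step size $t^{-a}$ give the rate $T^{-2\min(a,1)/3}$.
- **Comparison with (1):** The bound (3) is of no larger order than (1), except when $T^{-3/2}\ll F_T\ll T^{-3/4}$. In that range, Theorem 4.6 shows that no learner can guarantee (1).

The algorithm of Hu et al. can in fact fail to converge in this range, on one fixed instance.

**Proposition 4.8.** *For any choice of step-size constants in Algorithm 1 of Hu et al., there is an instance satisfying their assumptions with $\epsilon=0$, $F_T=O(1/T)$ and $\liminf_TG_T>0$.*

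The discrepancy comes from their proof of (1), which evaluates $\sum_t\eta_t^{-2}$ as a harmonic sum. For $\eta_t\propto t^{-1/2}$, this sum has order $T^2$. Correcting it changes the term $\sqrt{F_T/T}$ to $\sqrt{TF_T}$.

### 4.3 Proof Sketch of the Main Theorem

The full proof is in Appendix B. Let $M$ be the average of $\|v_k\|^2$, and let $\mathcal E$ be the average squared error of $m_k$ as an estimate of the mean update direction.

**Step 1: Bounding the Actor Error.** Smoothness of $J$ bounds the actor directions in terms of the critic error, the momentum error and the path length $P$ of the reward.

**Step 2: Bounding the Critic Error.** The TD map contracts. Combining this with Step 1 and the choice $\eta_k=c\sqrt{M_k}$ gives, on every sample path,

$$M\lesssim\Big(\frac{1+P}{cT}\Big)^{2/3}+\mathcal E+(1-\kappa)\epsilon^2.$$

**Step 3: Bounding the Momentum Error.** Estimator $i$ has error of order $2^{-i}+4^i\Lambda_T+c\,\mathbb EM$, up to a lower-order term. Line 5 performs within a constant factor of the best $i$.

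**Step 4: Solving the System of Inequalities.** For small $c$, the bounds of Steps 2 and 3 can be solved for $\mathbb EM$ and $\mathbb E\mathcal E$. These two quantities control $G_T+W_T$.

## 5 Conclusion

The minimax rate for actor-critic with a Lipschitz evolving reward is $T^{-2/3}+F_T^{1/3}$, and one algorithm attains it at every drift level. Three questions remain open.

- Theorem 4.7 uses a compact parameter set whose dimension grows with $T$. We do not prove the same bound for static rewards on all of $\mathbb R^p$.
- Theorem 4.6 does not cover learners that can re-evaluate the current reward on old transitions.
- Under the weaker condition (b), our results place the optimal exponent of $F_T$ between $1/6$ and $1/3$.

## Appendix A. Preliminary Lemmas

We analyze the second run. Re-index its steps as $t=0,\dots,N-1$, and put $\Lambda=\Lambda_T$ and $\epsilon_\kappa=(1-\kappa)\epsilon$.

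For the analysis only, continue the run with the reward frozen at $\varphi_{N-1}$ until $N$ cycles are complete. These cycles cover the $N$ real steps. All sums over $k$ range over $0\le k<N$. The symbol $\lesssim$ hides constants depending only on $\gamma,\lambda,L,S,C,\bar\alpha$.

Set $\varphi_{-1}=\varphi_0$, and let $\bar\varphi_k$ be the reward parameter of the step preceding cycle $k$. Let $\mathbb E_k$ condition on everything that happens before the first state of cycle $k$ is drawn. Under $\mathbb E_k$, the quantities $\bar\varphi_k,x^k,x^{k+1},m_k^i,w_k^i,\beta_k^i$ are fixed, and $n_k$ is geometric. Define

$$\Delta_k=\max_{t\in\text{cycle }k}\mathrm{dist}(\varphi_t,\bar\varphi_k),\qquad U_k=\sum_{t\in\text{cycle }k}\mathrm{dist}(\varphi_{t-1},\varphi_t)^2,\qquad f_k=\mathbb E_kU_k,\qquad P=\sum_k\Delta_k.$$

The triangle and Cauchy–Schwarz inequalities give

$$\mathrm{dist}(\bar\varphi_k,\bar\varphi_{k+1})\le\Delta_k\le\sqrt{n_kU_k},\qquad\sum_k\mathbb Ef_k\le N\Lambda,\qquad\mathbb EP\le N\sqrt\Lambda.\tag{4}$$

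Since $\mathrm{dist}$ is bounded, we also have $\Delta_k\lesssim1$ and $\Lambda\lesssim1$.

For $x=(\theta,\omega)\in X$, let $h_\varphi(x)$ be the mean of $\hat h(x)$ over a cycle generated by $\pi_\theta$ with the constant reward parameter $\varphi$. Put $\sigma=\frac14\log(1/\gamma)$. The following two lemmas are proved in Appendix D.

**Lemma A.1.** *There is a constant $B$ with the following property. Let $x^k,x'\in X$ be any points fixed before cycle $k$, with $L\|x'-x^k\|\le\sigma$. Then:*

*(a) $\mathbb E_k\|\hat h_k(x^k)\|^2\le B^2$ and $\mathbb E_k\|\hat h_k(x')-\hat h_k(x^k)\|^2\lesssim\|x'-x^k\|^2$.*

*(b) $\|\mathbb E_k\hat h_k(x')-h_{\bar\varphi_k}(x')\|\lesssim\sqrt{f_k}$.*

*(c) $\mathbb E_k[n_k\Delta_k]\lesssim\sqrt{f_k}$ and $\mathbb E_k\Delta_k^2\lesssim f_k^{2/3}$.*

**Lemma A.2.** *On $X$, we have $\|h_\varphi\|\le B$, $\ |J_\varphi|\le C/(1-\gamma)$, and*

$$h^\omega_\varphi(x)=-\tfrac\lambda4A_\theta\big(\omega-\omega^*(\varphi,\theta)\big),\qquad\|h_\varphi^\theta(x)-\nabla J_\varphi(\theta)\|\lesssim\|\omega-\omega^*(\varphi,\theta)\|+\epsilon_\kappa.$$

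*There is a constant $K_0$ such that $h$, $\nabla J$ and $\omega^*$ are $K_0$-Lipschitz in $x$. These three maps and $J$ are also $K_0$-Lipschitz in $\varphi$ with respect to $\mathrm{dist}$.*

## Appendix B. Proof of Main Theorem

Take $B$ from Lemma A.1 and $\varrho\le1$. Since $\|v_k\|\le\|m_k\|\le B$, we have $M_k\le B^2$, $\eta_k\le cB$ and $\|x^{k+1}-x^k\|\le cB^2$. We require

$$cB\le\min\{1,\,1/(2K_0)\},\qquad cB^2\le\min\{1,\,\sigma/L\}.$$

Then $x^{k+1}\in X$, $\beta_k^i\le1$, and Lemma A.1 applies with $x'=x^{k+1}$. Put

$$h_k=h_{\bar\varphi_k}(x^k),\quad e_k=m_k-h_k,\quad y_k=\omega^k-\omega^*(\bar\varphi_k,\theta^k),\quad M=M_{N-1},\quad\mathcal E=\frac1N\sum_k\|e_k\|^2.$$

For a sequence $a=(a_k)$, write $[a]=\sum_k\eta_k\|a_k\|^2$. Hidden constants do not depend on $\varrho$ or $c$ until these are fixed.

### B.1 Step 1: Bounding the Actor Error

Let $\chi_k=m_k^\theta-\nabla J_{\bar\varphi_k}(\theta^k)$. By Lemma A.2,

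$$\|\chi_k\|\lesssim\|e_k\|+\|y_k\|+\epsilon_\kappa.\tag{5}$$

The projection inequality gives $\langle m_k^\theta,v_k^\theta\rangle\ge\|v_k^\theta\|^2$. Hence

$$\langle\nabla J_{\bar\varphi_k}(\theta^k),v_k^\theta\rangle\ge\tfrac12\|v_k^\theta\|^2-\tfrac12\|\chi_k\|^2.$$

Using smoothness of $J$, the bound $K_0\varrho\eta_k\le\frac12$, and (4), we obtain

$$J_{\bar\varphi_{k+1}}(\theta^{k+1})-J_{\bar\varphi_k}(\theta^k)\ge\varrho\eta_k\Big(\tfrac14\|v_k^\theta\|^2-\tfrac12\|\chi_k\|^2\Big)-K_0\Delta_k.$$

Sum over $k$. Since $J$ is bounded, (5) gives

$$[v^\theta]\lesssim\frac{1+P}{\varrho}+[e]+[y]+\epsilon_\kappa^2\sum_k\eta_k.\tag{6}$$

### B.2 Step 2: Bounding the Critic Error

Let $\mu=\lambda^2/8$. Since $\|A_\theta\|\le2$, Assumption 4.1 implies

$$\|y-\tfrac\lambda4A_\theta y\|^2\le(1-\lambda^2/4)\|y\|^2\le(1-\mu)^2\|y\|^2.$$

The projection is nonexpansive and fixes $\omega^*$. By Lemma A.2, therefore,

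$$\|y_k+v_k^\omega\|\le(1-\mu)\|y_k\|+\|e_k\|.\tag{7}$$

In particular,

$$\mu\|y_k\|\le\|v_k^\omega\|+\|e_k\|,\qquad\|v_k^\omega\|\le2\|y_k\|+\|e_k\|.\tag{8}$$

Let $y_k^+=\omega^{k+1}-\omega^*(\bar\varphi_k,\theta^{k+1})$. Write $y_k+\eta_kv_k^\omega=(1-\eta_k)y_k+\eta_k(y_k+v_k^\omega)$. Then (7) and the Lipschitz continuity of $\omega^*$ give

$$\|y_k^+\|\le(1-\mu\eta_k)\|y_k\|+\eta_k\big(\|e_k\|+K_0\varrho\|v_k^\theta\|\big).$$

Both $y_k^+$ and $y_{k+1}$ are bounded, and they differ by at most $K_0\Delta_k$. Convexity of the square now yields

$$\|y_{k+1}\|^2\le(1-\mu\eta_k)\|y_k\|^2+\frac{\eta_k}{\mu}\big(\|e_k\|+K_0\varrho\|v_k^\theta\|\big)^2+O(\Delta_k).$$

Summing over $k$,

$$[y]\lesssim1+P+[e]+\varrho^2[v^\theta].\tag{9}$$

We close the loop by a small-gain argument, as in Olshevsky and Gharesifard (2023). Substitute (9) into (6), and fix $\varrho$ small enough that the term $\varrho^2[v^\theta]$ is absorbed on the left. This choice does not depend on $c$. Using (9) again, and then the second inequality of (8), we get

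$$[v]\lesssim1+P+[e]+\epsilon_\kappa^2\sum_k\eta_k.$$

The step-size rule gives $\eta_k\le c\sqrt M$ and

$$[v]=cN\sum_k\sqrt{M_k}\,(M_k-M_{k-1})\ge cN\int_0^M\sqrt u\,du=\tfrac23cNM^{3/2}.$$

Thus $M^{3/2}\lesssim\frac{1+P}{cN}+\sqrt M(\mathcal E+\epsilon_\kappa^2)$ on every sample path.

If $M^{3/2}\le a+b\sqrt M$ with $a,b\ge0$, then $M\le(2a)^{2/3}+2b$. Taking expectations, and applying Jensen's inequality and (4), we conclude that

$$\mathbb EM\lesssim c^{-2/3}\big(N^{-2/3}+\Lambda^{1/3}\big)+\mathbb E\mathcal E+\epsilon_\kappa^2.\tag{10}$$

### B.3 Step 3: Bounding the Momentum Error

**One estimator.** Fix $i$. Write $\beta_k=\beta_k^i$, $\ e_k^i=m_k^i-h_k$ and $h_k^+=h_{\bar\varphi_k}(x^{k+1})$. Since $\|h_{k+1}\|\le B$, line 4 gives $\|e^i_{k+1}\|\le\|(1-\beta_k)e_k^i+\xi_k\|$, where

$$\begin{aligned}\xi_k&=(g_k^+-h_k^+)-(1-\beta_k)(g_k-h_k)+(h_k^+-h_{k+1})\\&=\beta_k(g_k-h_k)+(g_k^+-g_k)-(h_k^+-h_k)+(h_k^+-h_{k+1}).\end{aligned}$$

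We have $\|h_k^+-h_{k+1}\|\le K_0\Delta_k$. Applying Lemmas A.1 and A.2 to the first and second expression respectively gives

$$\|\mathbb E_k\xi_k\|^2\lesssim f_k,\qquad\mathbb E_k\|\xi_k\|^2\lesssim\beta_k^2+\|x^{k+1}-x^k\|^2+f_k^{2/3}.$$

The weighted AM–GM inequality gives $f_k^{2/3}\le f_k/\beta_k+\beta_k^2$. Since $\beta_k\ge cM_k$, we also have

$$\|x^{k+1}-x^k\|^2\le c^2M_k\|v_k\|^2\le c\beta_k\|v_k\|^2.$$

Expand the square and use $2\langle e_k^i,\mathbb E_k\xi_k\rangle\le\beta_k\|e_k^i\|^2+\|\mathbb E_k\xi_k\|^2/\beta_k$. The result is

$$\mathbb E_k\|e_{k+1}^i\|^2\le(1-\beta_k)\|e_k^i\|^2+O\big(\beta_k^2+c\beta_k\|v_k\|^2+f_k/\beta_k\big).$$

Set $\beta_{-1}=1$. Because $M_k$ is nondecreasing, $1/\beta_k\le1/\beta_{k-1}+\frac12$. Dividing by $\beta_k$ and using $\beta_k\ge2^{-i}$ gives

$$\tfrac12\mathbb E\|e_k^i\|^2\le\mathbb E\frac{\|e_k^i\|^2}{\beta_{k-1}}-\mathbb E\frac{\|e_{k+1}^i\|^2}{\beta_k}+O\big(\mathbb E[\beta_k+c\|v_k\|^2+4^if_k]\big).$$

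The first two terms on the right telescope. Also $\sum_k\beta_k\le N2^{-i}+cNM+2\log(N+1)$. Hence

$$\frac1N\sum_k\mathbb E\|e_k^i\|^2\lesssim\frac{\log(N+1)}N+2^{-i}+4^i\Lambda+c\,\mathbb EM.\tag{11}$$

**Aggregation.** We have $0<q(u)\le1+u+u^2/2$ and $q(u)q(-u)=1$. Hence $\log q(u)\ge u-u^2/2$ for every real $u$.

Put $\bar g_k=\mathbb E_kg_k$ and

$$Y_k^i=\|m_k-g_k\|^2-\|m_k^i-g_k\|^2=\langle m_k-m_k^i,\ m_k+m_k^i-2g_k\rangle.$$

Then

$$\sum_iw_k^iY_k^i=-\sum_iw_k^i\|m_k-m_k^i\|^2,\qquad\mathbb E_kY_k^i=\|m_k-\bar g_k\|^2-\|m_k^i-\bar g_k\|^2.$$

By Lemma A.1(a), $\mathbb E_k(Y_k^i)^2\le16B^2\|m_k-m_k^i\|^2$. Our choice of $\zeta$ therefore gives

$$\tfrac12\zeta^2\,\mathbb E_k(Y_k^i)^2\le\tfrac\zeta4\|m_k-m_k^i\|^2.$$

Let $Z_k=\sum_iw_k^iq(\zeta Y_k^i)$ be the normalizer in line 5. The upper bound on $q$ shows that $\mathbb E_k\log Z_k\le\mathbb E_kZ_k-1\le0$.

The lower bound on $\log q$, together with $\|m_k-m_k^i\|^2\le2\|m_k-\bar g_k\|^2+2\|m_k^i-\bar g_k\|^2$, shows that

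$$\mathbb E_k\log q(\zeta Y_k^i)\ge\tfrac\zeta2\big(\|m_k-\bar g_k\|^2-3\|m_k^i-\bar g_k\|^2\big).$$

Now take expectations in

$$0\ge\log w_N^i=-\log(I+1)+\sum_k\big(\log q(\zeta Y_k^i)-\log Z_k\big).$$

For every $i$, this yields

$$\sum_k\mathbb E\|m_k-\bar g_k\|^2\le3\sum_k\mathbb E\|m_k^i-\bar g_k\|^2+\frac2\zeta\log(I+1).$$

Lemma A.1(b) gives $\|\bar g_k-h_k\|^2\lesssim f_k$. So $\mathbb E\mathcal E$ is also bounded by a constant times the right side of (11), for every $i$.

Choose $2^{-i}$ within a factor two of $\min\{1,\max\{\Lambda^{1/3},1/N\}\}$. Since $\Lambda\lesssim1$, we obtain

$$\mathbb E\mathcal E\lesssim N^{-2/3}+\Lambda^{1/3}+c\,\mathbb EM.\tag{12}$$

### B.4 Step 4: Solving the System of Inequalities

The hidden constants in (10) and (12) do not depend on $c$. Substitute (12) into (10), and fix $c$ small enough to absorb $c\,\mathbb EM$. Then

$$\mathbb EM+\mathbb E\mathcal E\lesssim N^{-2/3}+\Lambda^{1/3}+\epsilon_\kappa^2.\tag{13}$$

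It remains to pass from cycles to steps. Let $t$ belong to cycle $k$. Nonexpansiveness of the projection and Lemma A.2 give

$$\|\mathcal G_{\varphi_t}(\theta_t)\|\le\|v_k^\theta\|+\|\chi_k\|+K_0\Delta_k,\qquad\|\omega_t-\omega^*(\varphi_t,\theta_t)\|\le\|y_k\|+K_0\Delta_k.$$

By (5), (8) and $\Delta_k^2\lesssim\Delta_k$, the sum of their squares is $\lesssim\|v_k\|^2+\|e_k\|^2+\epsilon_\kappa^2+\Delta_k$.

The first three of these terms are fixed under $\mathbb E_k$, and $\mathbb E_kn_k=1/(1-\gamma)$. Sum over all steps of the $N$ cycles, and apply Lemma A.1(c) and (4):

$$G_T+W_T\lesssim\mathbb EM+\mathbb E\mathcal E+\epsilon_\kappa^2+\frac1N\sum_k\mathbb E\sqrt{f_k}\le\mathbb EM+\mathbb E\mathcal E+\epsilon_\kappa^2+\sqrt\Lambda.$$

Since $\sqrt\Lambda\lesssim\Lambda^{1/3}$, (13) proves Theorem 4.4. $\square$

## Appendix C. Proof of Lower Bounds

Both constructions use $\alpha=0$ and $\phi\equiv1$, so $A_\theta=1-\gamma$. Other notation is local to each subsection.

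### C.1 Proof of Theorem 4.6

**The instances.** There are $T^2$ states, and $\rho$ and every $\mathcal P(\cdot|s,a)$ are uniform. For $a\in\{0,1,2,3\}$, $\theta\in\mathbb R$ and $\varphi\in[-1,1]$, set

$$\pi_\theta(a|s)=\tfrac14\Big(1+\tfrac12\cos\big(\theta-\tfrac{a\pi}2\big)\Big),\qquad r_\varphi(s,a)=\varphi+\cos\big(\varphi-\tfrac{a\pi}2\big)+(-1)^a\xi_s.\tag{14}$$

Here $(\xi_s)$ is a fixed table with entries in $[-1,1]$. The assumptions hold with $L=1$, $S=2$, $C=3$ and $D=2$.

The sign $(-1)^a$ has mean zero under every $\pi_\theta$. Summing over the four actions gives, for every state $s$,

$$V_\varphi^\theta(s)=J_\varphi(\theta)=\omega^*(\varphi,\theta)=\frac{\varphi+\frac14\cos(\theta-\varphi)}{1-\gamma}.$$

In particular, $\epsilon=0$.

Let $0\le v\le\frac14$. For every $\theta$,

$$\sin^2(\theta-v)+\sin^2(\theta+v)\ge1-\cos2v\ge v^2,\qquad\omega^*(v,\theta)-\omega^*(-v,\theta)\ge\tfrac32v.$$

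Consequently, for every $(\theta,\omega)$,

$$\sum_\pm|\nabla J_{\pm v}(\theta)|^2\ge\frac{v^2}{16},\qquad\sum_\pm|\omega-\omega^*(\pm v,\theta)|^2\ge v^2.\tag{15}$$

**The prior.** Let $n=4\lceil F^{-1/3}\rceil$. Then $n\le8T^{2/3}\le T/2$. Place $\lfloor T/(2n)\rfloor\ge T/(4n)$ disjoint blocks of length $n$ in $[T/2,T)$.

At position $j=0,\dots,n-1$ of a block, set

$$\varphi_t=\pm v_j,\qquad v_j=\tfrac14n^{-3/2}\min(j,n-j),$$

with one independent uniform sign per block. Outside the blocks, set $\varphi_t=0$. Then $F_T\le n^{-3}\le F$ and $\sum_jv_j^2\ge1/512$.

Draw the entries $\xi_s$ independently from the density $g(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

**Testing one sign.** With probability at least $\frac12$, the states $s_0,\dots,s_{T-1}$ are distinct. Condition on such a realization of the state process, on the learner's random seed, and on all signs except one.

Each observed reward then contains a fresh $\xi_s$. Given the past, its laws under the two values of the remaining sign agree outside the block. Inside the block, they are translates of $g$ whose centers differ by at most $4v_j\le\frac12n^{-1/2}$.

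Since $\int((\sqrt g)')^2=\pi^2/4$, two translates at distance $\delta$ have Hellinger affinity at least $1-\pi^2\delta^2/8$. Each step of the block therefore has conditional affinity at least $1-1/(2n)$. Integrating backward in time, the laws $P_+$ and $P_-$ of the whole record have affinity at least $(1-1/(2n))^n\ge\frac12$. By Cauchy–Schwarz, $\int\min(dP_+,dP_-)\ge\frac18$.

Together with (15), this shows that each of the two errors at position $j$ has prior mean at least $v_j^2/512$. Summing over positions and blocks, the prior means of $G_T$ and $W_T$ are both $\Omega(1/n)=\Omega(F^{1/3})$. Each error is at least its prior mean on some instance. $\square$

### C.2 Proof of Theorem 4.7

We build an objective whose $O(1/K)$-stationary points encode order $K^3$ bits, while each transition reveals only a bounded number of bits. The objective is a chain, in the tradition of Carmon et al. (2020) and Arjevani et al. (2023). Hiding it among random terms indexed by an exponentially large code is related to a construction of Feldman (2016).

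**The objective.** Let $K=\lceil(80T)^{1/3}\rceil$. Take a maximal set $\mathcal C\subset\{\pm1/K\}^{K^2}$ with pairwise distances at least $1$. Its elements are unit vectors. By Hoeffding's inequality, at most a fraction $e^{-K^2/8}$ of this cube lies at distance less than $1$ from a given vertex. Hence $\log|\mathcal C|\ge K^2/8$.

Let $\Theta$ consist of all $\theta=(x,y_1,\dots,y_K)$ with $x\in[1,K]$, $y_j\in\mathbb R^{K^2}$ and $\|y_j\|\le1$. Define three $C^2$ functions:

$$\Gamma(t)=(1-4t)_+^3,\qquad\Psi(t)=\int_{-\infty}^t\cos^2\!\big(\tfrac{\pi z}2\big)\mathbf 1_{|z|\le1}\,dz,\qquad\chi(t)=\tfrac1{60}\cos^4\!\big(\tfrac{\pi t}4\big)\mathbf 1_{|t|\le2}.$$

For $x\in[1,K]$, they satisfy

$$\sum_{j=1}^K\Psi'(x-j)=1,\qquad\sum_{j=1}^K|\chi'(x-j)|\le\frac{4\pi}{60}<\frac14.\tag{16}$$

For $u=(u_1,\dots,u_K)\in\mathcal C^K$, put $D_j=\sum_{i\le j}\|y_i-u_i\|^2$ and

$$H_u(\theta)=-x+\sum_{j=1}^K\big(1+2\Psi(x-j)\big)\Gamma(D_j)+\sum_{j=1}^K\chi(x-j)\langle u_j,y_j\rangle.$$

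**Lemma C.1.** *If $\theta\in\Theta$ and $D_K\ge\frac14$, there is $v$ with $\theta+v\in\Theta$, $\|v\|\le2$ and $\langle\nabla H_u(\theta),v\rangle\ge1/4800$.*

*Proof.* We have $\langle u_i,u_i-y_i\rangle\ge\frac12\|u_i-y_i\|^2$, and $\Gamma$ is nonincreasing. So if $v$ replaces some of the $y_i$ by $u_i$, every term of $H_u$ has a nonnegative derivative along $v$.

Suppose first that $D_j\in[\frac1{100},\frac18]$ for some $j$. Let $v$ replace $y_i$ by $u_i$ for all $i\le j$. Then $\|v\|^2=D_j$, and the term containing $\Gamma(D_j)$ has derivative at least $24D_j(1-4D_j)^2\ge0.06$.

Otherwise, let $l$ be the first index with $D_l>\frac18$. For $j<l$, we have $D_j<\frac1{100}$ and hence $\Gamma(D_j)>\frac78$. For $j\ge l$, we have $\Gamma(D_j)<\frac18$. Recall that $\Psi'(x-j)=0$ unless $|x-j|<1$. There are three cases.

- If $x\le l-1$, then (16) gives $\partial_xH_u\ge-1+\frac74-\frac14=\frac12$. Let $v$ increase $x$ by $1$.
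- If $x\ge l+1$, then (16) gives $\partial_xH_u\le-1+\frac14+\frac14=-\frac12$. Let $v$ decrease $x$ by $1$.
- If $|x-l|<1$, let $v$ replace $y_l$ by $u_l$. Here $\chi(x-l)\ge\frac1{240}$ and $\|u_l-y_l\|^2\ge\frac18-\frac1{100}>\frac1{10}$. The derivative is at least $1/4800$. $\square$

**The MDP.** There is an initial state $s_\circ$, for which we set $f_{s_\circ}=0$. The other states are tuples $s=(j,\xi,i,\varsigma)$, where $i,j\in\{1,\dots,K\}$, $\xi\in\{\pm1/K\}^{K^2}$ and $\varsigma\in\{\pm1\}^{\mathcal C^i}$.

Let $p_x$ be the distribution on $\{1,\dots,K\}$ with $p_x(j)\propto\operatorname{sech}(x-j)$. Define

$$f_s(\theta)=\frac{\chi(x-j)}{p_x(j)}\langle\xi,y_j\rangle+\big(1+2\Psi(x-i)\big)\sum_{w\in\mathcal C^i}\varsigma_w\,\Gamma\big(\|(y_1,\dots,y_i)-w\|^2\big)-\frac xK.$$

Within distance $1$ of $\Theta$, the quantities $|f_s|$, $\|\nabla f_s\|$ and $\|\nabla^2f_s\|$ are bounded by an absolute constant $C_0$, for two reasons.

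- The first coefficient equals $\chi(x-j)\cosh(x-j)\sum_{j'}\operatorname{sech}(x-j')$. It is bounded together with its first two derivatives.
- The terms of the sum over $w$ are nonzero only on disjoint open balls of radius $\frac12$. At each point, at most one contributes.

The actions are pairs $(j,b)\in\{1,\dots,K\}\times\{\pm1\}$. The reward and the policy are

$$r(s,(j,b))=b,\qquad\pi_\theta(j,b\,|\,s)=p_x(j)\cdot\frac12\Big(1+\frac{b\,f_s(\theta)}{2C_0}\Big).$$

The first two derivatives of $\log p_x(j)$ are bounded by $2$, and the last bracket lies in $[\frac12,\frac32]$. So Assumption 4.2 holds with absolute constants.

Only the transition kernel depends on $u$. From any state, action $(j,b)$ leads to a state $(j,\xi,i,\varsigma)$ drawn as follows.

- Each coordinate of $\xi$ independently agrees with that of $u_j$ with probability $\frac12(1+1/K)$.
- The index $i$ is uniform.
- The signs $\varsigma_w$ are independent and uniform, except that $\varsigma_{(u_1,\dots,u_i)}=1$.

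Thus $\mathbb E\xi=u_j/K$, and every other sign has mean zero. Under $\pi_\theta$, each state after the first therefore satisfies $\mathbb Ef_s(\theta)=H_u(\theta)/K$. The mean reward at $s$ is $f_s(\theta)/(2C_0)$, so

$$J(\theta)=\frac{\gamma}{1-\gamma}\cdot\frac{H_u(\theta)}{2C_0K}.$$

Whenever $\theta+v\in\Theta$, the projection inequality $\langle\nabla J-\mathcal G,\,v-\mathcal G\rangle\le0$ gives

$$\langle\nabla J,v\rangle\le\|\mathcal G\|\,(\|\nabla J\|+\|v\|).$$

By (2), $\|\nabla J\|\le L/(1-\gamma)^2$. Lemma C.1 now shows that, for some $c'_\gamma>0$,

$$D_K\ge\tfrac14\quad\Longrightarrow\quad\|\mathcal G(\theta)\|\ge c'_\gamma/K.\tag{17}$$

**Information.** Draw $u$ uniformly from $\mathcal C^K$. Compare its kernel with the reference kernel in which $\xi$ and $\varsigma$ are entirely uniform.

Each coordinate of $\xi$ contributes KL divergence at most $1/K^2$, and the fixed sign contributes $\log2$. One transition thus has divergence at most $1+\log2<2$. The mutual information $\mathcal I$ between $u$ and the learner's record is at most the average divergence from the reference record. By the chain rule, $\mathcal I\le4T$.

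By Fano's inequality, any estimate of $u$ is correct with probability at most

$$\frac{\mathcal I+\log2}{\log|\mathcal C^K|}\le\frac{4T+\log2}{K^3/8}\le\frac12.$$

If $D_K<\frac14$ at $\theta_t$, then $u$ is the unique point of $\mathcal C^K$ nearest to $(y_1,\dots,y_K)$. So for each $t$, we have $D_K\ge\frac14$ with probability at least $\frac12$. By (17), the prior mean of $G_T$ is at least $(c'_\gamma)^2/(2K^2)\ge c_\gamma T^{-2/3}$. $\square$

## Appendix D. Proof of Propositions, Preliminary Lemmas and Corollaries

**Proof of Proposition 4.8.** Take one state, $\phi\equiv1$, $\alpha=0$, the policy in (14), and $r_\varphi(a)=\cos(\varphi-a\pi/2)$ for $\varphi\in\mathbb R$. Then $\bar r_\varphi=\frac14\cos(\theta-\varphi)$. The assumptions of Hu et al. hold with $C=D=L=1$ and $S=2$, and $\epsilon=0$.

Let $C_\omega$ be their projection radius and $c_\theta/\sqrt t$ their actor step size. Their TD error is at most $1+C_\omega$ in absolute value. Hence $|\theta_{t+1}-\theta_t|\le v/\sqrt t$, where $v=c_\theta(1+C_\omega)$.

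Set $\varphi_{t+1}=\varphi_t+2v/\sqrt t$ for $t\ge1$, so that $F_T\le8v^2/T$. On $[T/2,T)$, each increment of $\varphi_t-\theta_t$ lies between $v/\sqrt T$ and $3\sqrt2\,v/\sqrt T$. This angle therefore makes $\Omega(\sqrt T)$ full turns. Each turn contains $\Omega(\sqrt T)$ steps with $|\sin(\varphi_t-\theta_t)|\ge\frac12$. At these steps $|\nabla J_{\varphi_t}(\theta_t)|\ge\frac18$, so $\liminf_TG_T>0$. $\square$

**Proof of Lemma A.1.** Write $x=x^k=(\theta,\omega)$, $x'=(\theta',\omega')$ and $n=n_k$. Since $e^{2\sigma}=\gamma^{-1/2}$, we have $\mathbb E_k[n^5e^{2\sigma n}]\lesssim1$.

*(a)* Assumption 4.2 gives $|\log\ell_j(\theta')|\le(j+1)L\|x'-x\|$. Hence

$$\ell_j(\theta')\le e^{\sigma(j+1)},\qquad|\ell_j(\theta')-1|\le(j+1)Le^{\sigma(j+1)}\|x'-x\|.$$

We also have

$$\|z_j\|\lesssim j+1,\qquad\|z_j(\theta')-z_j(\theta)\|\le(j+1)S\|x'-x\|,\qquad|\delta_j(x')-\delta_j(x)|\le(\bar\alpha L+2)\|x'-x\|.$$

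So the $j$-th summand of $\hat h_k(x)$ has norm $\lesssim(j+1)|\delta_j(x)|$. The $j$-th summand of $\hat h_k(x')-\hat h_k(x)$ has norm

$$\lesssim(j+1)^2e^{\sigma j}\big(1+|\delta_j(x)|\big)\|x'-x\|.$$

The event $\{j<n\}$, the state $s_j$ and the parameter $\varphi_j$ are all determined before $a_j$ is drawn. Assumption 4.3 therefore gives

$$\mathbb E_k\big[\mathbf 1_{j<n}(1+|\delta_j(x)|)^2\big]\lesssim\gamma^j.$$

Both claims follow from Minkowski's inequality, because $\sum_j(j+1)^2e^{\sigma j}\gamma^{j/2}<\infty$.

*(b)* Let $\hat h^\circ(x')$ be $\hat h_k(x')$ with every $\varphi_j$ replaced by $\bar\varphi_k$. The policy is fixed during the cycle, so the oracle does not affect the law of its states and actions. A change of measure gives $\mathbb E_k\hat h^\circ(x')=h_{\bar\varphi_k}(x')$.

Put $u_j=\bar r_{\varphi_j}(\cdot,s_j)-\bar r_{\bar\varphi_k}(\cdot,s_j)$ and $\ell_{-1}=1$. Given the history before $a_j$, the $j$-th summand of $\hat h_k(x')-\hat h^\circ(x')$ has mean

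$$\mathbf 1_{j<n}\,\ell_{j-1}(\theta')\Big(\nabla u_j(\theta')+\kappa\,u_j(\theta')\sum_{l<j}\psi_{\theta'}(s_l,a_l),\ \ \tfrac{(1-\gamma)\lambda}4u_j(\theta')\phi(s_j)\Big).$$

Its norm is $\lesssim\mathbf 1_{j<n}(j+1)e^{\sigma j}\Delta_k$. By (4) and Cauchy–Schwarz,

$$\|\mathbb E_k\hat h_k(x')-h_{\bar\varphi_k}(x')\|\lesssim\mathbb E_k[n^2e^{\sigma n}\Delta_k]\le\sqrt{\mathbb E_k[n^5e^{2\sigma n}]\,f_k}\lesssim\sqrt{f_k}.\tag{18}$$

*(c)* The first bound follows from the last two inequalities in (18). For the second, $\Delta_k^2\lesssim\Delta_k^{4/3}\le(nU_k)^{2/3}$. Hölder's inequality gives $\mathbb E_k(nU_k)^{2/3}\le(\mathbb E_kn^2)^{1/3}f_k^{2/3}$. $\square$

**Proof of Lemma A.2.** Apply Lemma A.1 with a constant reward parameter. It gives $\|h_\varphi\|\le B$ and $\|h_\varphi(x')-h_\varphi(x)\|\lesssim\|x'-x\|$ for nearby points. Convexity of $X$ extends this to all points.

The first inequality in (18), applied to a cycle with constant parameter $\varphi'$ and reference parameter $\varphi$, gives $\|h_{\varphi'}-h_\varphi\|\lesssim\mathrm{dist}(\varphi,\varphi')$. The claims about $J$ follow from $J_\varphi=(1-\gamma)^{-1}\mathbb E_\theta\bar r_\varphi$. Likewise, $\|\omega^*(\varphi,\theta)-\omega^*(\varphi',\theta)\|\le\mathrm{dist}(\varphi,\varphi')/\lambda$.

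For a function of one transition, the expected sum over a cycle is $(1-\gamma)^{-1}$ times its $\mathbb E_\theta$-mean. Hence $h_\varphi^\omega=\frac\lambda4(b_{\varphi,\theta}-A_\theta\omega)$, as claimed. Taking $\omega=\omega^*(\varphi,\theta)$, we get

$$\tfrac{\lambda^2}4\|\omega^*(\varphi,\theta')-\omega\|\le\|h^\omega_\varphi(\theta',\omega)\|=\|h^\omega_\varphi(\theta',\omega)-h^\omega_\varphi(\theta,\omega)\|\lesssim\|\theta'-\theta\|.$$

So $\omega^*$ is Lipschitz in $\theta$.

For $\kappa=1$, consider an infinite trajectory of $\pi_\theta$ without resets. Exchanging the absolutely convergent sums and telescoping the TD errors gives

$$h_\varphi^\theta(x)=\mathbb E\sum_l\gamma^l\psi_\theta(s_l,a_l)\sum_{j\ge l}\gamma^{j-l}\delta_j=\mathbb E\sum_l\gamma^l\psi_\theta(s_l,a_l)\big(Q^\theta_\varphi(s_l,a_l)-\phi(s_l)^\top\omega\big).$$

The score has mean zero, so this equals $\nabla J_\varphi(\theta)$ by (2). In particular, $\nabla J$ inherits both Lipschitz properties from $h$.

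For $\kappa=0$, (2) and the Bellman equation give

$$h^\theta_\varphi(x)-\nabla J_\varphi(\theta)=\frac{\gamma}{1-\gamma}\mathbb E_\theta\Big[\big(\phi(s')^\top\omega-V^\theta_\varphi(s')\big)\psi_\theta(s,a)\Big].$$

The law of $s'$ is $(\nu_\theta-(1-\gamma)\rho)/\gamma\le\nu_\theta/\gamma$. The right side therefore has norm at most $\frac L{1-\gamma}(\|\omega-\omega^*(\varphi,\theta)\|+\epsilon)$. $\square$

**Proof of Corollary 4.5.** In case (a), the identity $\nabla_\theta\bar r_\varphi=\mathbb E_a[\tilde r_{\varphi,\theta}\psi_\theta]$ gives $\mathrm{dist}(\varphi,\varphi')\le(1+L)D\|\varphi-\varphi'\|$. Thus $\Lambda_T=O(F_T)$.

In case (b), differentiating once more gives

$$\|\nabla^2_\theta\bar r_\varphi\|=\big\|\mathbb E_a[(\tilde r_{\varphi,\theta}-\alpha_\varphi)\psi_\theta\psi_\theta^\top+\tilde r_{\varphi,\theta}\nabla_\theta^2\log\pi_\theta]\big\|\le H:=(C+\bar\alpha)L^2+CS.$$

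Let $u=\bar r_\varphi(\cdot,s)-\bar r_{\varphi'}(\cdot,s)$. Taylor's theorem on $\mathbb R^p$ gives $\|\nabla u\|\le2\|u\|_\infty/\tau+H\tau$ for every $\tau>0$. Hence $\|\nabla u\|^2\le8H\|u\|_\infty$.

Since also $\|u\|_\infty\le2C$, we obtain $\mathrm{dist}(\varphi,\varphi')^2\lesssim D\|\varphi-\varphi'\|$. By Jensen's inequality, $\Lambda_T=O(\sqrt{F_T})$. Both claims now follow from Theorem 4.4. $\square$
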